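\documentclass[twocolumn,aps,pre,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}
\title{Time to exact consensus in a compromise process with parallel update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agents with real opinions meet in pairs, and both members of a pair adopt their mean opinion. When the number $N$ of agents is a power of two, random meetings produce exact consensus in finite time. We determine the order of the logarithm of this time for parallel update, where each round uses an independent uniformly random perfect matching. For initial opinions in general position, the mean consensus time is $\exp[\Theta(N\ln^2N)]$, and the rescaled time is asymptotically exponential. Any given non-constant initial state reaches consensus in the same round as a generic one, with probability tending to one. For sequential update we prove the analogous law for partial consensus: from general position, the first agreement among $m$ agents takes $\exp[\Theta(m\ln^2N)]$ steps when $N^\delta\le m\le N^{1-\delta}$.
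\end{abstract}
\maketitle

\section{Introduction}

A compromise between agents $i$ and $j$ is the transformation
\begin{equation}
(x_i,x_j)\to\left(\frac{x_i+x_j}{2},\frac{x_i+x_j}{2}\right)
\end{equation}
of their real opinions. There are two standard ways to schedule such events among $N$ agents. In \emph{sequential} update, each step involves one uniformly random pair \cite{Aldous,CDSZ,KP}. In \emph{parallel} update, each round splits the agents into $N/2$ uniformly random pairs, and all pairs compromise. Averaging along matchings is also used in load balancing and gossip algorithms \cite{GM,Boyd}.

Approximate consensus comes quickly. It takes about $\frac12N\log_2N$ sequential steps \cite{CDSZ} or $\log_2N$ parallel rounds \cite{Chiclana}. Exact consensus is an arithmetic phenomenon. The opinions are in \emph{general position} if no nonzero integer vector with zero sum is orthogonal to $(x_1,\ldots,x_N)$. Shi, Li, Johansson, and Johansson \cite{Shi} showed that a finite schedule equalizing all initial states exists precisely when $N=2^k$, and that the shortest one has $k2^{k-1}$ events. The dyadic states that can be equalized were characterized in \cite{CC}.

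Krapivsky and Plakhov \cite{KP} studied the random process. They showed that for $N=2^k$ it reaches consensus almost surely, found the distribution of the consensus time for $N=4$, and asked about its mean for larger $N$. Their proof waits for the random schedule to run through the edges of a hypercube. This gives an upper bound $\exp[O(N\ln^2N)]$ for either update rule. There are infinitely many other routes to consensus, however, and together they might be far more likely than the hypercube routes.

We show that for parallel update they do not change the order of the exponent. Denote by $T_x$ the number of rounds to consensus from the state $x$. This number is the same for all $x$ in general position; we call it $T$ and write $A=\langle T\rangle$. Thus $A=1$ for $N=2$. For $N=4$, consensus occurs when two successive matchings differ, so $A=\frac52$. For large $N$ we have the following results.

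\bigskip\noindent
{\bf Theorem 1}. Consider parallel update with $N=2^k\to\infty$. There is an absolute constant $c>0$ such that
\begin{equation}
c\,N\ln^2N\le \ln A\le \frac{1+o(1)}{4\ln 2}\,N\ln^2N.
\end{equation}

\medskip\noindent
{\bf Theorem 2}. In the same setting, $\PP(T>yA)\to e^{-y}$ for every $y>0$. Moreover, $\PP(T_x=T)\to1$ and $\langle T_x\rangle/A\to1$, uniformly over all non-constant $x\in\mathbb{R}^N$.

\bigskip
General position is therefore asymptotically irrelevant: a population with only two initial opinions waits just as long.

For sequential update we do not prove the lower bound for full consensus. We do obtain the corresponding law for large groups.

\bigskip\noindent
{\bf Theorem 3}. Consider sequential update with arbitrary $N\to\infty$ and initial opinions in general position. Let $S_m$ be the number of steps until some $m$ agents share an opinion. For every $\delta\in(0,\frac12)$ there are $c_\delta,C_\delta>0$ such that, if $N^\delta\le m\le N^{1-\delta}$, then with probability tending to one
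\begin{equation}
c_\delta\, m\ln^2N\le\ln S_m\le C_\delta\, m\ln^2N.
\end{equation}

\medskip
The main difficulty is the lower bound in Theorem 1. There are only $e^{O(N\ln N)}$ matchings, and a state made of $N/2$ pairs of opposite opinions can collapse in one round. No estimate for a bounded number of rounds can therefore give the required probability. We show instead that a macroscopic cancellation constrains a positive fraction of the events in the preceding $c\ln N$ rounds, at a cost of $c\ln N$ each. We must also exclude routes that accumulate small cancellations over a very long time.

The proof adapts three known tools. One is Fourier anti-concentration in the style of Hal\'asz \cite{Halasz,FJZ}. Another is conditioning a measure until it is well spread, as in communication complexity \cite{GLMWZ} and the sunflower problem \cite{ALWZ}. The third is the pivoting method of Gou\"ezel \cite{Gouezel}, developed for matrix products by P\'eneau \cite{Peneau}.

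Sections~\ref{sec:1}--\ref{sec:3} contain the proofs of the three theorems, and Sec.~\ref{sec:future} lists open problems. One auxiliary construction is given in Appendix~\ref{ap:markers}.

\section{Proof of Theorem 1}
\label{sec:1}

Throughout, $N$ is large, and $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Short and long routes}

Let $W$ be the matrix that averages coordinates $1$ and $2$, coordinates $3$ and $4$, and so on. Relabeling the agents at random after each round does not affect the joint law of $T$ and $T_x$. We therefore take the rounds $R_1,R_2,\ldots$ to be independent copies of $\pi W\pi'$, where $\pi,\pi'$ are independent uniform permutation matrices.

Put $M_t=R_t\cdots R_1$, and let $J$ be the matrix with all entries $1/N$. The rows of $M_t-J$ are rational and have zero sum. Hence
\begin{equation}
T=\min\{t: M_t=J\},\qquad T_x\le T.
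\end{equation}
All rounds are doubly stochastic and preserve the space $E\subset\mathbb{R}^N$ of vectors with zero sum. A product of rounds equals $J$ exactly when it vanishes on $E$. In particular, $M_t=J$ whenever some run of consecutive rounds among the first $t$ has product $J$.

Set
\begin{equation}
m_0=\lceil e^{N^{1/4}}\rceil,\quad B=\lceil e^{N^{1/3}}\rceil,\quad p=\PP(T\le B).
\end{equation}
Suppose that the agents form groups of size $s=2^j<N$, each in internal agreement, and pair the groups arbitrarily. The next matching joins each group to its partner with probability at least $(s!)^{N/2s}N^{-N/2}\ge(s/eN)^{N/2}$. Multiplying over $j=0,\ldots,k-1$ gives the hypercube bound
\begin{equation}
\label{p-low}
\ln\frac1p\le\frac N2\left[k+\frac{k(k+1)}2\ln2\right].
\end{equation}

The opposite bound rests on two statements.

\medskip\noindent
{\bf Proposition 1}. We have $p\le\exp(-cN\ln^2N)$.

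\medskip\noindent
{\bf Proposition 2}. Let $X$ be any fixed matrix with columns in $E$. Let $\mathcal{E}_m(X)$ be the event
\[
M_mX=0,\quad M_{m-1}X\ne0,\quad R_m\cdots R_2\ne J.
\]
Then $\sum_{m>m_0}\PP[\mathcal{E}_m(X)]\le e^{-\sqrt{m_0}}$.

\medskip
We first deduce the theorem. Call a run \emph{minimal} if it has product $J$ and no proper subrun does. Proposition 2 with $X=I-J$ bounds the probability that a minimal run longer than $m_0$ starts at a given time.

Divide time into stretches of $B$ rounds. They have product $J$ independently, each with probability $p$. Suppose that $T\le nB$ but none of the first $n$ stretches has product $J$. Then some minimal run is longer than $m_0$, or lies within distance $m_0$ of a boundary between stretches. With $p'=\PP(T\le2m_0)$, it follows that
\begin{equation}
\label{renewal}
0\le(1-p)^n-\PP(T>nB)\le n\big(Be^{-\sqrt{m_0}}+p'\big).
\end{equation}
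Since $1-p\le(1-p')^{\lfloor B/2m_0\rfloor}$ and $p\to0$, we have $p'=o(p)$. Also $Be^{-\sqrt{m_0}}=o(p)$ by \eqref{p-low}.

Thus $pT/B$ converges in distribution to an exponential variable with mean one. The left inequality in \eqref{renewal} gives uniform integrability, so
\begin{equation}
\label{A}
A=[1+o(1)]\,B/p.
\end{equation}
Theorem 1 follows from \eqref{p-low}, \eqref{A}, and Proposition 1. It remains to prove the propositions.

\subsection{Two elementary estimates}

We view the process as a network. Each round has $N/2$ numbered \emph{gates}. A gate of round $t$ reads an ordered pair of \emph{wires} of level $t-1$ and writes their mean on its two output wires, which belong to level $t$. The inputs of a round are assigned by a uniform permutation. Hence $s$ given gates have prescribed inputs with probability
\begin{equation}
\label{presc}
\le(e/N)^{2s},
\end{equation}
and with probability at least $N^{-2s}$ if the prescription is consistent.

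The \emph{value} of a wire is the vector in $\QQ^N$ that expresses it in terms of the initial opinions. The values on level $t$ are the rows of $M_t$, in some order. Given a subspace $Y$, call a wire \emph{dead} if its value lies in $Y$, and \emph{alive} otherwise. Let $a_Y(t)$ be the number of alive wires on level $t$, and put $\bar a_Y=\min(a_Y,N/3)$. We say that $Y$ \emph{stalls} in round $t$ if
\[
a_Y(t)<\tfrac65\,\bar a_Y(t-1).
\]

\medskip\noindent
{\bf Lemma 1}. Fix $Y$ and the values on level $t-1$, and let $a=a_Y(t-1)$. Then $Y$ stalls with probability at most $e^{-ca}$. If $a\le N/100$, the probability is at most $(64a/N)^{a/5}$. The same holds for real values and $Y=\{0\}$.

\medskip\noindent
\emph{Proof.} If $u$ gates have two alive inputs, then $a_Y(t)\ge2(a-2u)$. Stalling thus requires $u\ge u_0=\lceil a/5\rceil$. For $a\le N/100$, a union bound over $u_0$ alive wires and their partners gives the probability at most $2^a(2a/N)^{u_0}\le(64a/N)^{a/5}$.

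Let now $a=\beta N>N/100$. Take a linear functional that vanishes on $Y$ and on no alive value. The outputs of a gate can be dead only if the signs of its inputs are $(0,0)$ or opposite. The mean number of outputs of the remaining gates is at least
\[
N\left[1-(1-\beta)^2-\tfrac12\beta^2\right]-C\ge\tfrac32\min(a,N/3)-C.
\]
A transposition of two inputs changes this number by at most four. The bounded differences inequality for permutations \cite{McD} gives the bound $e^{-cN}$. \hfill$\square$

\medskip\noindent
{\bf Lemma 2}. Let $V_1,\ldots,V_n$ be multisets, each of at most $N$ nonzero vectors in a rational vector space. Let $\kappa$ be an integer such that every $d$-dimensional subspace contains at most $\kappa d$ members of each $V_i$. Then, for any $z$, the equation $v_1+\cdots+v_n=z$ has at most $(n\kappa N)^{n/2}$ solutions with $v_i\in V_i$.

\medskip\noindent
\emph{Proof.} The Rado--Horn theorem \cite{Horn,Rado} states that the hypothesis on subspaces allows $V_i$ to be partitioned into $\kappa$ linearly independent sets. Identify the group generated by $z$ and all the vectors with some $\mathbb{Z}^d$. For a multiset $V$, define $\phi_V(\xi)=\sum_{v\in V}e^{2\pi i\xi\cdot v}$ on the unit torus.

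If $V$ is linearly independent, then $\|\phi_V\|_{2n}^{2n}\le n!\,|V|^n$, and so $\|\phi_V\|_n\le\sqrt{n|V|}$. The triangle and Cauchy--Schwarz inequalities give $\|\phi_{V_i}\|_n\le\sqrt{n\kappa N}$. The number of solutions is at most $\int\prod_i|\phi_{V_i}|$, and H\"older's inequality completes the proof. \hfill$\square$

\subsection{The cost of a cancellation}

Put $K=N^{9/10}$ and $r=N^{1/10}$. We measure the diversity of opinions by
\begin{equation}
f(t)=\min_Y\,[K\dim Y+a_Y(t)].
\end{equation}
We have $f(0)=N$ and $f(T)\le K$. A minimizing subspace has dimension at most $r$ and is spanned by values of level $t$. Set also
\[
\ell=\lfloor k/200\rfloor,\qquad q=4^\ell\le N^{1/100}.
\]
The next lemma is the central estimate.

\medskip\noindent
{\bf Lemma 3}. Start with arbitrary values in $\QQ^N$ on level $0$. If $N/\ln^8N\le D\le N$, then
\[
\PP\Big[\min_{\ell<t\le2\ell}f(t)\le\min_{0\le\tau\le\ell}f(\tau)-D\Big]\le e^{-cD\ln^2N}.
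\]

\medskip\noindent
\emph{Proof. Step 1: fixing the subspace.} Suppose that the event occurs at time $t$, with minimizer $Y_0$. Let $\kappa=\lceil K\ln^{10}N\rceil$. Starting from $Y=Y_0$, repeat the following operation. If a $d$-dimensional subspace of $\QQ^N/Y$ contains the values of more than $\kappa d$ alive wires of levels $0,\ldots,t$, add those values to $Y$.

The dimension grows in total by at most $(t+1)N/\kappa\le D/2K$. For $\tau\le\ell$ we have $a_Y(\tau)\ge f(\tau)-K\dim Y\ge a_{Y_0}(t)+D/2$. The final subspace therefore has two properties:
\begin{enumerate}
\item[(i)] Every $d$-dimensional subspace of $\QQ^N/Y$ contains the values of at most $\kappa d$ alive wires.
\item[(ii)] $a_Y(\tau)\ge a_Y(t)+D/2$ for $0\le\tau\le\ell$.
\end{enumerate}
The subspace $Y$ is spanned by at most $2r$ values. Each is the mean of a list of $q$ initial values, with repetitions allowed. Hence there are at most $2\ell(N^q+1)^{2r}\le e^{\sqrt N}$ possible pairs $(t,Y)$.

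Fix such a pair. It suffices to bound the probability of the event $F$ that the first $t$ rounds satisfy (i) and (ii). From now on, values are taken modulo $Y$.

\smallskip
\emph{Step 2: kills and copies.} A gate is a \emph{kill} if its inputs are alive and its outputs are dead. It is a \emph{copy} if exactly one input is alive. Put $h=\lceil D\ell/100\rceil$.

By (i), at most $\kappa N$ ordered pairs of alive wires on a level have opposite values. There are at most $\ell N$ gates. Applying \eqref{presc} round by round, we find that $F$ occurs with at least $h$ kills with probability at most
\begin{equation}
\label{kills}
\binom{\ell N}{h}\left(\frac{e^2\kappa}{N}\right)^h\le\left(\frac{100e^3\kappa}{D}\right)^h\le N^{-h/20}.
\end{equation}

A copy increases the number of alive wires by one, a kill decreases it by two, and other gates preserve it. By (ii), fewer than $h$ kills imply at most $2h$ copies. Record which gates are copies and which input of each is dead. The number of possible records is at most
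\begin{equation}
\label{records}
(e\ell N/h)^{2h}\le e^{Ch\ln\ln N}.
\end{equation}
Fix a record, and let $F'$ be the event that $F$ occurs with this record. We may assume $\PP(F')>0$.

\smallskip
\emph{Step 3: pinning.} A \emph{prescription} is a set of gates together with their inputs. We identify it with the corresponding event, and its size is its number of gates. Choose a prescription $\mathcal{C}_0$ on the recorded copies with $\PP(F'|\mathcal{C}_0)\ge\PP(F')$. Let $\mu_0$ be the law of the network given $F'$ and $\mathcal{C}_0$.

Among prescriptions on the other gates, choose $\mathcal{C}_1$ of maximal size subject to
\[
\mu_0(\mathcal{C}_1)\ge N^{-1.99|\mathcal{C}_1|}.
\]
The empty prescription is allowed. Call the gates of $\mathcal{C}_0$ and $\mathcal{C}_1$ \emph{pinned} and all others \emph{free}. Let $\mu=\mu_0(\,\cdot\,|\mathcal{C}_1)$. By maximality, every prescription $\mathcal{S}$ on free gates satisfies
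\begin{equation}
\label{spread}
\mu(\mathcal{S})\le N^{-1.99|\mathcal{S}|}.
\end{equation}
By \eqref{presc} and the lower bound following it,
\begin{equation}
\label{core}
\PP(F')\le\frac{\PP(\mathcal{C}_1|\mathcal{C}_0)}{\mu_0(\mathcal{C}_1)}\le e^{4h}\big(e^2N^{-0.01}\big)^{|\mathcal{C}_1|}.
\end{equation}
In view of \eqref{kills}, \eqref{records}, and \eqref{core}, the lemma will follow from $|\mathcal{C}_1|\ge D\ell/5$.

\smallskip
\emph{Step 4: free gates rarely precede a kill.} The \emph{cone} of a kill $g$ consists of $g$ and all gates from which a path of alive wires leads to $g$. It has fewer than $2^t\le q$ gates. We claim that, for every gate $g$,
\begin{equation}
\label{witness}
\mu(g\text{ is a kill with a free gate in its cone})\le N^{-0.03}.
\end{equation}

Expand the value of a wire $v$ backwards through pinned gates, omitting the inputs recorded as dead. Stop on reaching level $0$ or an output of a free gate. On the support of $\mu$ this gives
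\begin{equation}
\label{expand}
\text{value}(v)=b(v)+\sum_{g'\in H(v)}w_{vg'}\,z_{g'},
\end{equation}
where $z_{g'}$ is the output value of the free gate $g'$. The vector $b(v)$, the set $H(v)$, and the rational weights $w_{vg'}>0$ are deterministic.

If $v$ is alive, every wire visited in the expansion is alive. Indeed, a gate with alive outputs either has two alive inputs or is a recorded copy.

Suppose that the event in \eqref{witness} occurs, and let $v_0$ be an output of $g$. Form a list, initially equal to the nonempty set $H(v_0)$. Inspect the two inputs of each listed gate in turn. An inspected wire $v$ is
\begin{itemize}
\item a \emph{leaf} if $H(v)$ is empty;
\item \emph{old} if $H(v)$ is nonempty and already listed;
\item \emph{new} otherwise, in which case we append the missing gates of $H(v)$ in a fixed order.
\end{itemize}
Let $s\le q$ be the final length of the list. All listed gates lie in the cone and are not copies, so all $2s$ inspected wires are alive. Fewer than $s$ of them are new.

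We count the possible outcomes with a given $s$. There are at most $9^s$ sequences of types. A new wire has at most $N$ possibilities. An old wire lies on a known level and descends from a listed gate through pinned gates, so it has at most $q^2$ possibilities. These choices determine the list, because leaves add nothing to it.

Repeated substitution of \eqref{expand} now turns the equation $\text{value}(v_0)=0$ into
\[
\sum_{i=1}^n w_i\,b(v_i)=z,
\]
where $v_1,\ldots,v_n$ are the leaves, and $z$ and $w_i>0$ are already determined. Each $v_i$ ranges over the wires of one level with $H(v)$ empty and $b(v)\ne0$. These wires have the value $b(v)$ in every network in the support of $\mu$, so (i) applies to them. By Lemma 2, the leaves have at most $(\theta N)^n$ possibilities, where
\[
\theta=\sqrt{2q\kappa/N}\le N^{-0.045+o(1)}.
\]

Since $q^2\le\theta N$ and at least $s$ wires are old or leaves, there are at most $9^sN^{2s}\theta^s$ outcomes. Each is a prescription on $s$ free gates. By \eqref{spread}, their total probability is at most $\sum_{s\ge1}(9N^{0.01}\theta)^s\le N^{-0.03}$. This proves \eqref{witness}.

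\smallskip
\emph{Step 5: the cones contain many gates.} By \eqref{witness}, some network in the support of $\mu$ has at most $\ell N\cdot q\cdot N^{-0.03}\le\ell N^{0.98}$ free gates in the union of all cones. Fix this network.

An alive wire from which no alive path leads to a kill has only alive descendants. Any set of wires on one level has at least as many descendants on each later level. Each level therefore contains at most $a_Y(t)$ such wires.

By (ii), at least $D/2$ wires on each of the levels $1,\ldots,\ell$ do lead to a kill along an alive path. The cones thus contain at least $D\ell/4$ gates, and
\[
D\ell/4\le2h+|\mathcal{C}_1|+\ell N^{0.98}.
\]
Hence $|\mathcal{C}_1|\ge D\ell/5$. \hfill$\square$

\subsection{Proof of Proposition 1}

Lemma 3 concerns large drops of $f$. We show that $f$ is unlikely to descend by small drops instead.

Let $\sigma_t$ be the largest value of $\bar a_Y(t-1)$ among subspaces of dimension at most $r$ that stall in round $t$. Set $\sigma_t=0$ if there is no such subspace or if this value is below $\sqrt N$.

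We may replace $Y$ by the span of its dead values on levels $t-1$ and $t$. Each of these is the mean of two values of level $t-1$, possibly the same one. Given the past, there are thus at most $N^{3r}$ candidates for $Y$. By Lemma 1, the conditional probability of $\sigma_t\ge y$ is at most $e^{-cy}$ for $y\ge\sqrt N$. With this $c$, the conditional mean of $e^{c\sigma_t/2}$ is at most $1+Ne^{-c\sqrt N/2}$. Markov's inequality shows that
\begin{equation}
\label{budget}
\sum_{t\le2B}\sigma_t\le N\ln^2N
\end{equation}
except with probability $2e^{-cN\ln^2N/2}$.

Assume \eqref{budget} and $T\le B$. Divide time into \emph{blocks} of $\ell$ rounds, and group them into \emph{epochs} of $\lceil\ln^4N\rceil$ blocks. Consider the epochs up to the one containing $T$. Over these, the nonincreasing function
\[
f_*(t)=\min\Big\{N/4,\ \min_{\tau\le t}f(\tau)\Big\}
\]
falls by at least $N/4-K$.

Take an epoch, other than the first, in which $f_*$ falls by $\Delta>0$. Let the minimum of $f$ in this epoch be attained at time $t$, with minimizer $Y$, and put $y=\Delta+a_Y(t)$. Throughout the preceding epoch we have $a_Y\ge y$. There are three cases.

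(a) $y<\sqrt N$. The interval traversed by $f_*$ lies in $[K\dim Y,K\dim Y+\sqrt N]$. Such epochs contribute at most $(r+1)\sqrt N$ in total.

(b) $y\ge\sqrt N$, and $a_Y\le N/3$ throughout the preceding epoch. Since $(6/5)^{6\ln N}>N$, the subspace $Y$ stalls at least once in any $\lceil6\ln N\rceil$ consecutive rounds of that epoch. The sum of $\sigma_\tau$ over that epoch is then at least $\Delta\ln^3N$. By \eqref{budget}, such epochs contribute at most $N/\ln N$.

(c) $a_Y>N/3$ at some time in the preceding epoch. Since $a_Y(t)<N/4$, one of the two epochs contains a round with $\sigma_\tau=N/3$. By \eqref{budget}, there are at most $6\ln^2N$ such epochs.

The first epoch and those of type (c) therefore account for a fall of $N/4-o(N)$. They contain at most $7\ln^6N$ blocks. Discarding the blocks in which the fall is below $N/\ln^7N$ loses only $o(N)$.

There is no fall in the very first block. For $t\le\ell$, every row and column of $M_t$ has at most $2^t$ nonzero entries. Any $n$ rows thus include at least $n/q\ge n/K$ rows with disjoint supports, which gives $f(t)=N$.

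Keep either the even or the odd blocks, and round their falls down to integers $D_i$, so that $\sum D_i\ge N/10$. Each kept block, together with its predecessor, realizes the event of Lemma 3 with $D=D_i$. These pairs of blocks are disjoint. For given positions and given $D_i$, successive conditioning bounds the probability by $e^{-cN\ln^2N/10}$. The positions and the $D_i$ can be chosen in at most $(3BN)^{7\ln^6N}=e^{o(N)}$ ways. This proves Proposition 1.

\subsection{Proof of Proposition 2}

All products of rounds now act on $E$, and $\|\cdot\|$ is the Euclidean or operator norm. Put
\[
\epsilon=N^{-7},\qquad\gamma=\epsilon^2,\qquad\eta=N^{-40}.
\]
We use short runs whose product is close to a random matrix of rank one. They are constructed in Appendix~\ref{ap:markers}.

\medskip\noindent
{\bf Lemma 4}. There are a unit vector $\alpha\in E$, a length $L\le C\ln N$, and an event for $L$ consecutive rounds, of probability $p_*\ge e^{-CN^{1/5}}$, with the following property. Given the event, the product of the rounds is $UGV^\top$ with independent factors, each a product of rounds. The vectors $\mathbf{u}=U\alpha$ and $\mathbf{v}=V\alpha$ have norm at most one and satisfy
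\begin{equation}
\label{rank1}
\|UGV^\top-\mathbf{u}\mathbf{v}^\top\|\le\eta.
\end{equation}
There is $\rho=o(1)$ such that, for every unit vector $x\in E$,
\begin{equation}
\label{anti}
\PP(|\mathbf{u}\cdot x|<\epsilon)\le\rho,\qquad\PP(|\mathbf{v}\cdot x|<\epsilon)\le\rho.
\end{equation}

\medskip
Split the first $m$ rounds into $\lfloor m/L\rfloor$ segments and a remainder. Call a segment a \emph{marker} if it realizes the event of Lemma 4. Condition on the positions of the markers, on their middle factors, and on all rounds outside them. Number the markers $1,\ldots,n$. Their factors $U_j,V_j$ remain independent.

For $i<j$, let $Q_{ji}$ be the product of all rounds strictly between markers $i$ and $j$. Let $Q_{j0}$ be the product of the rounds before $j$, applied to $X$. Let $Q_{\infty i}$ be the product of the rounds after $i$. Define \emph{links} by
\begin{align*}
0\to j:&\quad\|\mathbf{v}_j^\top Q_{j0}\|\ge\gamma\|Q_{j0}\|,\\
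i\to j:&\quad|\mathbf{v}_j^\top Q_{ji}\mathbf{u}_i|\ge\gamma\|Q_{ji}\|,\\
i\to\infty:&\quad\|Q_{\infty i}\mathbf{u}_i\|\ge\gamma\|Q_{\infty i}\|.
\end{align*}

\smallskip
\emph{A chain of links from $0$ to $\infty$ excludes $\mathcal{E}_m(X)$.} On that event all the matrices $Q$ are nonzero. Suppose that $\|w\|\le2$ and $|\mathbf{v}_j^\top Qw|\ge\gamma\|Q\|/2$, where $Q$ belongs to the link entering $j$. For the first link such a $w$ exists by definition.

By \eqref{rank1}, marker $j$ maps $Qw$ to a nonzero multiple of a vector $w'$ with
\[
\|w'-\mathbf{u}_j\|\le4\eta/\gamma\le\gamma/2.
\]
The next link then gives the same hypothesis for $w'$. At the last link we obtain $\|Q_{\infty i}w'\|\ge\gamma\|Q_{\infty i}\|/2>0$. Hence $M_mX\ne0$, a contradiction.

\smallskip
\emph{A chain is very likely to exist.} We process the markers $j=1,\ldots,n$ and maintain a stack that forms a chain from $0$. A marker receives two tokens when it enters the stack. Any marker that is discarded or removed is revealed completely. To process $j$, first remove markers without tokens from the top of the stack, and reveal $V_j$.

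If the stack is empty, test whether $\|\mathbf{v}_j^\top Q_{j0}\|\ge\epsilon\|Q_{j0}\|$. Otherwise, the top marker $i$ spends a token, and we test in turn whether
\[
\|\mathbf{v}_j^\top Q_{ji}\|\ge\epsilon\|Q_{ji}\|,\quad
|\mathbf{v}_j^\top Q_{ji}\mathbf{u}_i|\ge\epsilon\|\mathbf{v}_j^\top Q_{ji}\|.
\]
On success, push $j$. On failure, discard $j$ and remove $i$, if there was one.

At each test the matrix $Q$ is known, because all markers inside it have been revealed. Every question thus concerns a single unrevealed factor, and the unrevealed factors remain conditionally independent. If a marker still has a token, its factor $U$ has been conditioned on at most one event, of probability at least $1-\rho$. Apply \eqref{anti} to a top singular direction of $Q$, and then to the direction of $Q^\top\mathbf{v}_j$. It shows that each step fails with conditional probability at most $\rho+\rho/(1-\rho)\le3\rho$. Tests with $Q=0$ always succeed.

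A success raises the number of tokens by at least one, and a failure lowers it by at most two. If there are fewer than $n/6$ failures, at least $n/4$ markers in the final stack have a token. Go down this stack, testing the link $i\to\infty$ for each such marker and revealing every marker passed. Each test fails with conditional probability at most $2\rho$.

For $n\ge1$, the probability of finding no chain is therefore at most
\[
2^n(3\rho)^{n/6}+(2\rho)^{n/4}\le2^{-n}.
\]
The bound $2^{-n}$ is trivial for $n=0$. Averaging over the binomial variable $n$ gives
\[
\PP[\mathcal{E}_m(X)]\le(1-p_*/2)^{\lfloor m/L\rfloor}.
\]
Since $L/p_*=m_0^{o(1)}$, summation over $m>m_0$ proves Proposition 2, and with it Theorem 1.

\section{Proof of Theorem 2}
\label{sec:2}

The exponential limit follows from \eqref{renewal} and \eqref{A}.

Let $x$ be non-constant, and subtract its mean so that $x\in E$. If $T_x=m<T$, then $\mathcal{E}_m(x)$ occurs. Proposition 2 gives
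\[
\PP(m_0<T_x<T)\le e^{-\sqrt{m_0}}.
\]

If $T_x\le m_0$, the subspace $Y=\{0\}$ stalls for the real opinions in one of the first $m_0$ rounds. Until the first stall, the number $a$ of nonzero opinions is below $\sqrt N$ for at most $C\ln N$ rounds. By Lemma 1, each of these rounds stalls with probability at most $CN^{-1/10}$. Each remaining round stalls with probability at most $e^{-c\sqrt N}$. Thus
\[
\PP(T_x\le m_0)\le CN^{-1/10}\ln N+m_0e^{-c\sqrt N}.
\]
It follows that $\PP(T_x\ne T)\to0$ uniformly in $x$. Since $T_x\le T$ and $T/A$ is uniformly integrable, also $\langle T_x\rangle/A\to1$.

\section{Proof of Theorem 3}
\label{sec:3}

Choose a power of two between $m$ and $2m$. A fixed hypercube schedule on that many agents has at most $m\log_2(2m)$ steps, each selected with probability at least $N^{-2}$. Independent repetitions give the upper bound.

For the lower bound, fix a set $Z$ of $m$ agents and a time $s$, and read the schedule backwards. Let $y_i\in\mathbb{R}^Z$ be column $i$ of the product of the steps read so far, restricted to the rows in $Z$. Initially the $y_i$ with $i\in Z$ are the unit vectors and the others vanish. Each step averages two of them. By general position, the agents in $Z$ agree at time $s$ exactly when all $y_i$ end up constant.

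Only the classes of the $y_i$ modulo constants matter, so we replace every constant vector by zero as soon as it appears. Call $i$ \emph{active} if $y_i\ne0$. A step with one active agent raises the number $a$ of active agents by one. A step with two, which we call \emph{internal}, lowers $a$ by zero or two. A step that involves an active agent is internal with probability
\[
\frac{a-1}{2N-a-1}\le\frac aN.
\]

The vectors $y_i$ are nonnegative, and their coordinate sums $|y_i|$ are at most one. The quantity
\[
\Psi=\sum_i\sum_{u\in Z}y_i(u)\log_2\frac{m\,y_i(u)}{|y_i|}
\]
starts at $m\log_2m$ and must end at zero. It changes only in internal steps. The entropy of a mixture of two distributions exceeds their weighted mean entropy by at most one bit. An internal step therefore lowers $\Psi$ by at most $|y_i|+|y_j|\le2$, and at least $n_0=\frac m2\log_2m$ such steps are needed.

Put $a_*=N^{1-\delta/2}$, and consider the longest final stretch of the backward evolution during which $a\le a_*$. This stretch contains $n\ge n_0$ internal steps. If it is the whole evolution, we have just proved this. Otherwise it starts from $a\ge a_*-2\ge2n_0$ and ends at $a=0$.

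The stretch contains at most $2n$ steps with one active agent, since $a$ ends at zero. For a given starting time and a given $n$, its probability is at most $2^{3n}(a_*/N)^n$. Summing over $n$, the starting time, $Z$, and $s\le s_0$ yields
\[
\PP(S_m\le s_0)\le2(s_0+1)^2N^m\big(8N^{-\delta/2}\big)^{n_0}.
\]
As $n_0\ge\frac\delta2m\log_2N$, this tends to zero when $\ln s_0=c_\delta m\ln^2N$ and $c_\delta$ is small enough.

\section{Future directions}
\label{sec:future}

The constant in our lower bound is small. It is natural to ask whether the hypercube constant $1/(4\ln2)$ in Theorem 1 is the true one.

For sequential update, Theorems 1 and 3 suggest the following

\medskip\noindent
{\bf Conjecture}. For $N=2^k$ and initial opinions in general position, the mean number of sequential steps to full consensus is $\exp[\Theta(N\ln^2N)]$.

\medskip
Neither of our arguments proves this. The gain per internal step in Sec.~\ref{sec:3} disappears when a positive fraction of the agents is active. Lemma 3 uses the fact that a wire has at most $N^{1/100}$ ancestors on the initial level of the window. Under sequential update, a small group of unusually busy agents can destroy this property at a comparatively low cost in probability. A version of Lemma 3 that tolerates many ancestors of small total weight would be an important step.

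\appendix
\section{Markers}
\label{ap:markers}

Here we prove Lemma 4. Let $\alpha$ be the normalized projection of $e_1+e_2$ onto $E$.

\emph{The middle factor.} Take $100k$ rounds, and require each to fix $e_1+e_2$. This has probability at least $N^{-3}$ per round. Such a round fixes $\alpha$, annihilates $e_1-e_2$, and acts as a random round on the other $N-2$ agents. A random round reduces the mean squared norm of a zero-sum vector by a factor of at least two.

The product $G$ therefore satisfies $\langle\|G-\alpha\alpha^\top\|^2\rangle\le N^{-99}$ on $E$. We require in addition that $\|G-\alpha\alpha^\top\|\le\eta$, which holds with conditional probability at least $\frac12$.

\emph{The outer factors.} Let $n_1=\lfloor0.6k\rfloor$ and $n_2=\lfloor0.45k\rfloor$. Call a product $U$ of $n_1+n_2$ rounds \emph{good} if no number occurs more than $N^{0.99}$ times among the coordinates of $U\alpha$.

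With probability at least $e^{-CN^{1/5}}$, the support of $e_1+e_2$ doubles in each of the first $n_1$ rounds. The resulting vector is then a multiple of the indicator of a set $Z$ of size $\Theta(N^{0.6})$.

Trace two random final coordinates back through the last $n_2$ rounds. With probability $1-O(N^{-0.1})$, their ancestors form two disjoint sets of size $2^{n_2}$, which are uniformly distributed. The two coordinates are then equal only if these sets meet $Z$ equally often. Given the first set, the second intersection size is hypergeometric with variance $\Theta(N^{0.05})$. Its largest atom is $O(N^{-0.025})$.

The mean fraction of equal pairs of coordinates is thus $O(N^{-0.025})$. For a product that is not good, this fraction exceeds $N^{-0.02}$. By Markov's inequality, $U$ is good with probability at least $e^{-CN^{1/5}}$.

A marker is a run with product $UGV^\top$, where $U$ and $V$ are good and $G$ is as above. The three conditions concern disjoint rounds, and the law of a round is invariant under transposition. This gives the independence, the bound on $p_*$, and \eqref{rank1}.

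\emph{Proof of \eqref{anti}.} Given that $U$ is good, the law of $\mathbf{u}$ is invariant under permutations. Distinct coordinates of $\mathbf{u}$ differ by at least $2^{-n_1-n_2}/\sqrt2\ge N^{-2}$. Put $n=\lfloor\ln N\rfloor$, and take a maximal family of disjoint pairs $(i,j)$ with $|x_i-x_j|\ge N^{-4}$.

Suppose that the family has at least $n$ pairs, and keep $n$ of them. With probability $1-o(1)$, we have $u_i\ne u_j$ on all of these. Independent random swaps within the pairs then change $\mathbf{u}\cdot x$ by amounts of absolute value at least $N^{-6}$. By the Erd\H{o}s--Littlewood--Offord inequality \cite{Erdos}, such a sum lies in a given interval of length $2\epsilon<N^{-6}$ with probability at most $2^{-n}\binom{n}{\lfloor n/2\rfloor}=o(1)$.

Otherwise, all coordinates of $x$ outside a set $\Gamma$ of size less than $2n$ lie within $N^{-4}$ of one number $x_0$. Since $x$ is a unit vector with zero sum, some $i\in\Gamma$ has $|x_i-x_0|\ge\frac12N^{-1/2}$. As $\mathbf{u}\in E$,
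\[
\mathbf{u}\cdot x=\sum_{j\in\Gamma}u_j(x_j-x_0)+O(N^{-7/2}).
\]
Condition on the multiset of coordinates of $\mathbf{u}$ and on $u_j$ for $j\in\Gamma\setminus\{i\}$. Different values of $u_i$ change the sum by at least $\frac12N^{-5/2}$. At most one value is therefore compatible with $|\mathbf{u}\cdot x|<\epsilon$, and it has probability at most $2N^{-0.01}$. The same argument applies to $\mathbf{v}$.

\end{document}
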